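\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\varepsilon}
\newcommand{\m}{\mathsf m}
\newcommand{\vv}{\mathsf v}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{examples}[thm]{Examples}

\title{The Laplace Spectrum of High-Dimensional Constraint Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Laplacian of the hypersurface $\{x\in\R^n:\sum_jV_j(x_j)=an\}$, with the surface measure or the microcanonical measure, as $n\to\infty$. The potentials need not be equal or convex. They are taken, with limiting proportions, from a compact family of uniformly non-flat $C^2$ functions of regular, at least quadratic growth. If $a$ lies outside two explicit intervals built from their critical values, we locate the spectrum in every bounded window up to $o(1)$. The spectral gap is asymptotically that of the product Gibbs measure, but the constraint contributes further eigenvalues, which solve a secular equation. For a finite family of potentials we find the exact number of eigenvalues in each cluster for all large $n$, extending the dimension formula for spherical harmonics. For finitely many Morse potentials in positive proportions, the condition on $a$ is sharp up to three values: in the interior of the two intervals there are exponentially many exponentially small eigenvalues.
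\end{abstract}

\maketitle

\section{Introduction and Statement of Main Results}

The Laplacian of the sphere $\{x\in\R^n:\sum_jx_j^2=n\}$ has the eigenvalues $k(k+n-2)/n$, which tend to the integers $k\ge0$. The multiplicity of the $k$-th one is the coefficient of $q^k$ in
\begin{equation}\label{sphere}
\frac{1-q^2}{(1-q)^n}.
\end{equation}
The factor $(1-q)^{-n}$ counts the eigenfunctions of the Gaussian measure on $\R^n$, and the numerator removes the multiples of the constraint. The answer is this simple because $\sum_j(x_j^2-1)$ is itself a Gaussian eigenfunction.

Cromwell and Venker \cite{CV} recently studied the much larger class of surfaces
\begin{equation}
S=S_{a,V}:=\{x\in\R^n:H(x)=an\},\qquad H(x):=\sum_{j=1}^nV_j(x_j),
\end{equation}
where the $V_j$ may be non-convex and may change with $j$ and $n$. They showed that linear statistics on $S$ are asymptotically Gaussian, with a variance obtained from that of a product measure by taking a Schur complement. In this paper we ask what replaces \eqref{sphere} on these surfaces. In general the constraint is now spread over many eigenspaces of the product measure, and there is no symmetry group that could diagonalize the Laplacian. Nevertheless there is an exact formula.

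We discard the points of $S$ where $\nabla H=0$ and consider the microcanonical measure and the surface measure,
\[
d\nu\propto|\nabla H|^{-1}d\mc H^{n-1},\qquad d\sigma\propto d\mc H^{n-1},
\]
where $\mc H^{n-1}$ is the Hausdorff measure. Both are normalized to have mass one, which is possible for large $n$ by Lemma \ref{transfer}. For either of them, let $0=\ell_0\le\ell_1\le\dots$ be the min-max values of the quotient
\[
\int_S|\nabla_Sg|^2\Big/\int_Sg^2
\]
over restrictions to $S$ of functions $g\in C^1(\R^n)$, where $\nabla_S$ is the tangential gradient. We call the $\ell_k$ the eigenvalues of $S$. For $\sigma$ and a regular value $an$ of $H$, they are the usual Laplace--Beltrami eigenvalues. \emph{The three theorems below hold for both measures.}

\medskip\noindent
\textbf{Assumptions 1} (Analytic Assumptions). The level $a>0$ is fixed. All $V_j=V_j^{(n)}$ belong to a family $\mc V$, and for some $K\ge1$ the following holds.
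\begin{enumerate}[label=\textbf{1.\arabic*}]
\item \textbf{(Regularity)} $\mc V$ is compact in $C^2_{\rm loc}(\R)$, and $\min V=0$ for $V\in\mc V$.
\item \textbf{(Growth)} For $V\in\mc V$ and $|y|\ge K$,
\[
y^2/K\le V(y)\le yV'(y)\le KV(y),\qquad y^2|V''(y)|\le KV(y).
\]
\item \textbf{(Non-flatness)} For $V\in\mc V$ and $0<t\le1$, the set $\{|V'|\le t\}$ has Lebesgue measure at most $Kt^{1/K}$.
\item \textbf{(Proportions)} $\frac1n\sum_j\delta_{V_j}$ converges weakly to a probability measure $\m$ on $\mc V$.
\end{enumerate}

Conditions 1.1--1.3 hold for every finite family consisting of non-constant polynomials with minimum $0$ and of powers $|y|^p$, $p\ge2$. Condition 1.4 always holds along a subsequence.

The second assumption concerns the level. Let $\mc T_\pm$ be the set of values $\int V(y)\,\pi(dV,dy)$, where $\pi$ runs over the probability measures on $\mc V\times\R$ that have first marginal $\m$ and are concentrated on
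\[
\{(V,y):V'(y)=0,\ \pm V''(y)\ge0\}.
\]
Both sets are compact intervals, and $\mc T_-$ may be empty. For Morse potentials, $\mc T_+$ consists of the average heights of local minima and $\mc T_-$ of the average heights of local maxima.

\medskip\noindent
\textbf{Assumption 2} (No traps). $a\notin\mc T_+\cup\mc T_-$.

\medskip
For convex potentials this holds for every $a>0$.

Our answer is expressed through one-dimensional objects. Let $\mu_V$ be the probability measure on $\R$ with density proportional to $e^{-\beta V}$, where $\beta>0$ is the unique solution of $\iint V\,d\mu_V\,\m(dV)=a$. The operator
\[
L_V:=-\frac{d^2}{dy^2}+\beta V'\frac d{dy}\qquad\text{on }L^2(\mu_V)
\]
has simple eigenvalues $0=\lambda_0(V)<\lambda_1(V)<\dots$ with normalized eigenfunctions $e_k^V$. We record how the constraint is distributed over these modes by the measure
\[
\omega:=\int\sum_{k\ge1}\Big(\int Ve_k^V\,d\mu_V\Big)^2\delta_{\lambda_k(V)}\,\m(dV).
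\]
Let $\mc R$ be the set of solutions $\kappa\in(0,\infty)\setminus\supp\omega$ of the \emph{secular equation}
\begin{equation}\label{secular}
\int\frac{\lambda}{\lambda-\kappa}\,\omega(d\lambda)=0.
\end{equation}

If $\mc V$ is finite, then $\omega$ lives on a finite or divergent sequence of atoms $\alpha_0<\alpha_1<\dots$, and $\mc R$ consists of one point $\kappa_i$ in each interval $(\alpha_{i-1},\alpha_i)$. The finite sums of the numbers $\lambda_k(V)$ and $\kappa_i$ then form a locally finite set $\Sigma$ that does not depend on $n$.

\begin{thm}\label{T1}
Let Assumptions 1 and 2 hold and let $\mc V$ be finite. Define integers $c_n(\theta)$ by the formal expansion
\begin{equation}\label{main}
\frac{\prod_{i\ge0}(1-q^{\alpha_i})}{\prod_{i\ge1}(1-q^{\kappa_i})}\ \prod_{j=1}^n\Big(\sum_{k\ge0}q^{\lambda_k(V_j)}\Big)=\sum_{\theta\in\Sigma}c_n(\theta)q^\theta .
\end{equation}
Then for every $E\in(0,\infty)\setminus\Sigma$ there is $n_0$ such that
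\[
\#\{k:\ell_k\le E\}=\sum_{\theta<E}c_n(\theta)\qquad\text{for all }n\ge n_0.
\]
\end{thm}

Thus the eigenvalues in a bounded window gather in shrinking clusters around the points $\theta\in\Sigma$. The cluster at $\theta$ has exactly $c_n(\theta)$ members, a number that typically grows like a power of $n$. In the next theorem all potentials may be different.

\begin{thm}\label{T2}
Let Assumptions 1 and 2 hold. Then, as $n\to\infty$,
\[
\ell_1=\min_{1\le j\le n}\lambda_1(V_j)+o(1).
\]
Moreover, let $\Sigma_n$ be the set of numbers $\sum_{j=1}^n\lambda_{k_j}(V_j)+\kappa$, where $k_j\ge0$ and $\kappa$ is a finite, possibly empty, sum of elements of $\mc R$, with repetitions allowed. Then for every $E>0$,
\[
\sup_{k:\,\ell_k\le E}\operatorname{dist}(\ell_k,\Sigma_n)\to0,\qquad\sup_{\theta\in\Sigma_n\cap[0,E]}\ \inf_k|\ell_k-\theta|\to0 .
\]
\end{thm}

The last theorem shows that Assumption 2 is needed.

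\begin{thm}\label{T3}
Let Assumptions 1 hold. Suppose that $\mc V$ is finite and that each $V\in\mc V$ has $\m(\{V\})>0$ and only non-degenerate critical points. If $a$ lies in the interior of $\mc T_+$ or of $\mc T_-$, then there is $c>0$ such that for large $n$
\[
\ell_k\le e^{-cn}\qquad\text{for all }k\le e^{cn}.
\]
\end{thm}

\begin{remark}\leavevmode
\begin{enumerate}
\item Equation \eqref{secular} comes from two Schur complements. For an additive statistic $\phi$, conditioning replaces the variance under the product measure by $\min_c\Var(\phi-cH)$, as in \cite{CV,LPV}. Projecting the gradient replaces the energy by $\min_c\E|\nabla(\phi-cH)|^2$. The $\kappa_i$ arise as critical values of the ratio of these two forms.
\item The spectra determine symmetric surfaces. Take two sequences of surfaces as in Theorem \ref{T1}, each built from a single even potential, and suppose that they are isospectral for infinitely many $n$. Dividing \eqref{main} for two large values of $n$ shows that they have the same $\lambda_k(V)$. These are alternately the Neumann and Dirichlet eigenvalues on the half-line of the Schr\"odinger operator with ground state $e^{-\beta V/2}$. Two such discrete spectra determine the operator by the Borg--Marchenko theorem, see \cite[Section 2]{GS}. Hence $\beta V$ and $\beta a=\int\beta V\,d\mu_V$ agree, and the surfaces coincide.
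\item We obtain no rate of convergence. In the setting of Theorem \ref{T3} we leave open the at most three positive endpoints of $\mc T_\pm$. The additional weights and the soft constraint of \cite{CV} are not treated.
\end{enumerate}
\end{remark}

\begin{examples}\leavevmode
\begin{enumerate}
\item \textbf{(Sphere)} For $V_j=y^2$ and $a=1$ we have $\lambda_k=k$ and $\omega=2\delta_2$. So $\mc R$ is empty and \eqref{main} is \eqref{sphere}.
\item \textbf{(Ellipsoid)} Let $a=1$ and $n$ be even, and take the potentials $y^2$ and $2y^2$ each $n/2$ times. Then $\omega=\delta_2+\delta_4$, $\kappa_1=8/3$, and \eqref{main} equals
\[
\frac{(1-q^2)(1-q^4)}{(1-q^{8/3})(1-q)^{n/2}(1-q^2)^{n/2}} .
\]
The product measure has only integer eigenvalues, whereas exactly one eigenvalue of $S$ tends to $8/3$. So the spectra of the two ensembles can differ even as sets.
\item \textbf{($l_p$-spheres)} For $p\ge2$, take $V_j=|y|^p$ and $a=1$, so that $\beta=1/p$. After rescaling, the first non-zero Laplace--Beltrami eigenvalue of $\{\sum_j|x_j|^p=1\}$ is $(\lambda_1+o(1))n^{2/p}$, where $\lambda_1$ is the spectral gap of $e^{-|y|^p/p}dy$. For $p>2$ the function $V-1$ is not an eigenfunction of $L_V$, so $\mc R\ne\emptyset$. Spheres with finitely many mixed exponents $p_j\ge2$ are covered as well.
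\item \textbf{(Double wells)} For $V_j=(y^2-1)^2$ we have $\mc T_+=\{0\}$ and $\mc T_-=\{1\}$. This non-convex surface therefore has a dimension-free spectral gap for large $n$ whenever $a\ne1$. If the potential is tilted so that its second minimum has height $w>0$, then $\mc T_+=[0,w]$, and the gap collapses for all $a<w$. The central limit theorem of \cite{CV} holds on both sides of this transition.
\end{enumerate}
\end{examples}

\subsection*{Related results}
The convergence of the spectral structure of round spheres to that of Gaussian space has a long history, for which we refer to Takatsu \cite{Tak}. It relies on explicit spherical harmonics. Kazukawa and Shioya \cite{KS} proved that high-dimensional ellipsoids converge to Gaussian spaces as metric measure spaces.

In convex geometry, the order of the spectral gap was found for $l_p$-balls in \cite{Sod,LW} and for families of Orlicz balls in \cite{KM2,BW}. Poincar\'e inequalities on boundaries of convex bodies appear in \cite{KM1}, and Milman \cite{Mil} compared higher eigenvalues by means of Lipschitz transport maps. For these bodies the estimates hold up to constant factors and rely on convexity. In statistical mechanics, Olla and Sasada \cite{OS} bounded the gap of a nearest-neighbour diffusion on an energy surface, for a convex potential with nearly constant second derivative. We know of no earlier determination of the limiting spectrum with multiplicities for a general class of surfaces $S_{a,V}$, or for $l_p$-spheres with $p>2$.

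Several ideas in the proof are borrowed. The two-step strategy, first condensation and then approximate creation and annihilation operators, is that of rigorous Bogoliubov theory \cite{Sei,LNSS}. That theory treats symmetric functions of identical particles, whereas we have a hard constraint and no exchangeability, and we count all eigenfunctions. The first step of Lemma \ref{LLN} is in the spirit of the one-block estimate of \cite{GPV}. The Fourier formula in Lemma \ref{transfer} is Bartlett's \cite{Bar} and is also the main tool of \cite{CV}. We further use Hoeffding's decomposition \cite{Hoe}, Stein kernels \cite{Ste} and the secular equation of a rank-one perturbation \cite{Gol}.

\medskip
Section 2 constructs a space of approximate eigenfunctions and counts them. Section 3 contains the estimates needed to show that no eigenfunction is missed, and it is where Assumption 2 enters. The theorems are proved in Section 4.

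\section{A Polynomial Model for the Laplacian}

Assumptions 1 are in force from now on, and $n$ is large. They imply, uniformly in $V\in\mc V$ and $y\in\R$,
\begin{equation}\label{growth}
y^2+|yV'|+y^2|V''|\le C(1+V)\le C'(1+|y|)^K,\qquad|V''|\le C\,\frac{1+|V'|}{1+|y|}.
\end{equation}
The mean $\int V\,d\mu_V$ is continuous and strictly decreasing in $\beta$. It tends to $0$ as $\beta\to\infty$, and to $\infty$ as $\beta\to0$ because $\int yV'\,d\mu_V=1/\beta$. So $\beta$ is well defined. We begin with one-dimensional estimates.

\begin{lemma}\label{onedim}
Replace $\beta$ by $\beta'$ in the definitions of $\mu_V$ and $L_V$. The following holds uniformly in $V\in\mc V$ and $\beta'\in[\beta/2,2\beta]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The numbers $\lambda_k(V)$ and $(\int Ve_k^Vd\mu_V)^2$ are continuous in $(V,\beta')$. We have $\lambda_1(V)\ge c_1>0$ and $\lambda_k(V)\to\infty$ as $k\to\infty$. For fixed $k$ and $N$, the products of $(1+|y|)^N$ with $e_k^V$ and its first two derivatives are bounded in $L^2(\mu_V)$.
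\item $|\int e^{isV}d\mu_V|\le(1+s^2)^{-c}$ for some $c>0$ and all $s\in\R$.
\item Let $\tilde V:=V-\int Vd\mu_V$ and $u(y):=e^{\beta'V(y)}\int_y^\infty\tilde Ve^{-\beta'V}$. Then
\[
\beta'V'u-u'=\tilde V,\qquad|u'|\le C,\qquad|u|\le C(1+|y|),\qquad uV'\ge0\ \text{ for }|y|\ge C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiplication by the square root of the density turns $L_V$ into $-d^2/dy^2+W$ with $W=\beta'^2V'^2/4-\beta'V''/2$. This potential satisfies $cy^2-C\le W\le C(1+|y|)^C$, and it depends continuously on $(V,\beta')$, locally uniformly in $y$. Hence the spectrum is discrete and simple, and $\lambda_k\to\infty$ uniformly. The $k$-th eigenfunction $\psi$ decays exponentially, uniformly in $(V,\beta')$, and so do $\psi''=(W-\lambda_k)\psi$ and $\psi'$. The min-max principle now gives continuity of the eigenvalues, and simplicity gives continuity of the eigenfunctions up to sign. Compactness gives $c_1$.

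(b) Call the integral $\varphi(s)$. Let $\zeta$ be a smooth cutoff, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ off $[-1,1]$. Inserting $\zeta(V'/t)$ and integrating by parts gives $|\varphi(s)|\le Ct^{1/K}+C|s|^{-1}t^{-2}$. With $t=|s|^{-1/3}$ this proves the claim for $|s|\ge s_0$, say. Iterating the general inequality $1-|\varphi(2s)|^2\le4(1-|\varphi(s)|^2)$ then gives $|\varphi(s)|\le1-cs^2$ for $|s|\le s_0$.

(c) The equation is immediate. For the other claims it suffices to consider $y\ge K$, since also $u(y)=-e^{\beta'V(y)}\int_{-\infty}^y\tilde Ve^{-\beta'V}$. The sign is clear once $\tilde V>0$ on $[y,\infty)$. The function $w:=\tilde V/(\beta'V')$ has a bounded derivative by Assumption 1.2, and integration by parts gives
\[
u'(y)=\beta'V'(y)\int_y^\infty w'(z)e^{-\beta'(V(z)-V(y))}dz .
\]
For $z\ge y$ we have $V'(z)\ge V(z)/z\ge V(y)/y\ge V'(y)/K$. Hence $|u'|\le C$.
\end{proof}

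Let $\mu=\bigotimes_j\mu_j$ be the probability measure proportional to $e^{-\beta_nH}dx$, where $\beta_n$ is chosen so that $H$ has mean $an$. Then $\beta_n\to\beta$. Expectations, norms and inner products without a subscript refer to $\mu$. Let $L_j$ and $u_j$ be the operator and the function of Lemma \ref{onedim} for $(V_j,\beta_n)$, in the variable $x_j$. We put
\[
L:=\sum_jL_j,\qquad h:=\frac{H-an}{\sqrt n},\qquad\rho:=|\nabla h|^2,\qquad Y:=\frac1{\sqrt n}\sum_ju_j\partial_j,
\]
identifying vector fields with first order operators. By Lemma \ref{onedim}(c), the divergence of $Y$ with respect to $\mu$ is $-h$, so $\E[YF]=\E[hF]$. We also write $\mc E(f,g):=\int\nabla_Sf\cdot\nabla_Sg\,d\nu$ and $\mc E(g):=\mc E(g,g)$.

Let $\omega_n$ be the spectral measure of $h$ for $L$. Lemma \ref{onedim}(a) and the continuity of $\int(L_VV)^2d\mu_V$ in $(V,\beta')$ show that
\begin{equation}\label{omega}
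\omega_n\to\omega\ \text{ weakly},\qquad\int\lambda^2d\omega_n\to\int\lambda^2d\omega<\infty .
\end{equation}
In particular $\|h\|^2\to\vv:=\omega(\R)>0$ and $\E\rho=\langle h,Lh\rangle\to\int\lambda\,d\omega>0$.

A function has \emph{degree} at most $d$ if it is a sum of integrable functions of at most $d$ coordinates each. Let $E_j$ denote integration over $x_j$ and $E_j^\perp:=1-E_j$. Every $f\in L^2(\mu)$ is the orthogonal sum of its components $f_J:=\prod_{j\in J}E_j^\perp\prod_{j\notin J}E_jf$. We call $f$ homogeneous of degree $m$ if only sets with $|J|=m$ occur. For $\phi=\sum_j\phi^j(x_j)$ with centered $\phi^j$, we define the mutually adjoint operators
\[
b^*(\phi)f:=\sum_j\phi^jE_jf,\qquad b(\phi)f:=\sum_jE_j(\phi^jf).
\]

We now reduce to finitely many modes. Fix $d\in\mathbb N$. For each small $\e>0$, choose $M_\e\ge1/\e$ and a partition of $(0,M_\e]$ into intervals of length at most $\e$ whose endpoints are not atoms of $\omega$. Choose also a point in each interval, its \emph{tag}. We use two kinds of error terms, both uniform in the functions involved:
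\begin{itemize}
\item $o(1)$ tends to $0$ as $n\to\infty$ for fixed $\e$ and $d$;
\item $\delta$, which may change from line to line, satisfies $\lim_{\e\to0}\limsup_{n\to\infty}\delta=0$ for fixed $d$.
\end{itemize}
Constants do not depend on $\e$ unless this is indicated.

Let $W_j$ be the span of the eigenfunctions of $L_j$ with eigenvalue at most $M_\e$. Define $\bar L_j$ on $W_j$ by replacing each positive eigenvalue of $L_j$ by the tag of its interval, and let $\bar L:=\sum_j\bar L_j$. Let $\mc P$ be the space of functions of degree at most $d$ in $\bigotimes_jW_j$. On $\mc P$ we have $\|L-\bar L\|\le d\e$.

Let $I_0,\dots,I_r$ be the intervals of positive $\omega$-measure, with tags $\bar\alpha_0<\dots<\bar\alpha_r$. Put
\[
\xi_i:=\frac{1_{I_i}(L)h}{\|1_{I_i}(L)h\|},\qquad\bar h:=\sum_{i=0}^r\sqrt{\omega(I_i)}\,\xi_i,\qquad w:=\bar L\bar h,\qquad\bar\rho:=\langle\bar h,w\rangle .
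\]
The $\xi_i$ are orthonormal, $\bar L\xi_i=\bar\alpha_i\xi_i$, and $\|\xi_i^j\|\le C_\e n^{-1/2}$. By \eqref{omega},
\begin{equation}\label{round}
\|h-\bar h\|+\|Lh-w\|+|\E\rho-\bar\rho|\le\delta .
\end{equation}
On the span of the $\xi_i$ consider $B:=\bar L-\bar\rho^{-1}\langle w,\cdot\rangle w$, whose matrix does not depend on $n$. We have $B\bar h=0$. The remaining eigenvalues of $B$ are the roots $\bar\kappa_i\in(\bar\alpha_{i-1},\bar\alpha_i)$, $1\le i\le r$, of
\begin{equation}\label{secular2}
\sum_{i=0}^r\frac{\bar\alpha_i\,\omega(I_i)}{\bar\alpha_i-\kappa}=0 .
\end{equation}
Indeed, for such a root the vector $\eta=(\bar L-\kappa)^{-1}w$ satisfies $\langle w,\eta\rangle=\bar\rho$, and so $B\eta=\kappa\eta$. Let $\eta_0=\bar h/\|\bar h\|,\eta_1,\dots,\eta_r$ be corresponding orthonormal eigenvectors.

The role of the harmonic polynomials is played by
\[
\mc K:=\{f\in\mc P:b(\xi_i)f=0\text{ for }0\le i\le r\}.
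\]
The operator $b(\xi_i)$ lowers the degree by $1$ and the eigenvalue of $\bar L$ by $\bar\alpha_i$. Therefore $\mc K$ has an orthonormal basis $\mc B$ of homogeneous functions with $\bar Lf=\theta_ff$. For $f\in\mc B$ and $\gamma\in\mathbb N_0^{r+1}$ with $|\gamma|+\deg f\le d$, set
\[
e_{\gamma,f}:=(\gamma!)^{-1/2}\prod_{i=0}^rb^*(\eta_i)^{\gamma_i}f .
\]
We state two propositions about these functions and prove them at the end of the section.

\begin{prop}\label{algebra}
For large $n$ the $e_{\gamma,f}$ form a basis of $\mc P$, and their Gram matrix is $I+o(1)$ in operator norm. If $d\ge2E/c_1$ and $\e\le c_1/2$, then every eigenvalue of $\bar L$ in $[0,E]$ occurs among the $\theta_f$, and
\begin{equation}\label{count}
\sum_{f\in\mc B}q^{\theta_f}=\prod_{i=0}^r(1-q^{\bar\alpha_i})\prod_{j=1}^n\tr q^{\bar L_j}
\end{equation}
modulo powers of $q$ with exponent greater than $E$.
\end{prop}

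Let $\mc Q$ be the span of the $e_{\gamma,f}$ with $\gamma_0=0$, and define $\Lambda:\mc Q\to\mc Q$ by
\begin{equation}\label{Lambda}
\Lambda e_{\gamma,f}:=\Big(\theta_f+\sum_{i=1}^r\gamma_i\bar\kappa_i\Big)e_{\gamma,f}.
\end{equation}
The second proposition says that $\Lambda$ models the Laplacian, and that on $S$ the space $\mc Q$ nearly exhausts $\mc P$.

\begin{prop}\label{model}
Let $f\in\mc Q$, $F\in\mc P$ and $g\in C^1(\R^n)$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\big|\|f\|_\nu^2-\|f\|^2\big|\le\delta\|f\|^2$;
\item $|\mc E(f,g)-\langle\Lambda f,g\rangle_\nu|\le\delta\|f\|\big(\|g\|_\nu+\mc E(g)^{1/2}\big)$;
\item if $g\perp\mc Q$ in $L^2(\nu)$, then $|\langle F,g\rangle_\nu|\le\delta\|F\|\|g\|_\nu$.
\end{enumerate}
\end{prop}

The proofs need two lemmas. The first moves estimates from $\mu$ to $\nu$. We call a $C^1$ vector field $T$ on $\R^n$ \emph{tangent} if $TH=0$ everywhere.

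\begin{lemma}\label{transfer}
For large $n$, $h$ has a continuous density $p_n$ under $\mu$, and $p_n(0)\to(2\pi\vv)^{-1/2}$. The measures $\nu$ and $\sigma$ are well defined, and almost surely $V_j'(x_j)\ne0$ for all $j$. Every tangent field satisfies $\int\dv T\,d\nu=0$. If $F$ is continuous of degree at most $d$ and $n\ge n_0(d)$, then
\begin{equation}\label{L2}
\|F\|_\nu\le C_d\|F\|,
\end{equation}
\begin{equation}\label{Bartlett}
|\E[Fe^{ish}]|\le\frac{C_d\,\E|F|}{1+s^2},\qquad\int F\,d\nu=\frac1{2\pi p_n(0)}\int_\R\E[Fe^{ish}]\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be a set of at least $n/(2d+2)$ indices. Lemma \ref{onedim}(b) and Bernoulli's inequality give
\begin{equation}\label{block}
\prod_{j\in I}|\E e^{isV_j/\sqrt n}|\le(1+s^2/n)^{-c|I|}\le C_d(1+s^2)^{-1}.
\end{equation}
The claims on $p_n$ follow from Fourier inversion, the central limit theorem and dominated convergence. Fourier inversion also bounds the density of $n^{-1/2}\sum_{j\in I}V_j$. So if $G\ge0$ does not depend on the coordinates in $I$, then
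\begin{equation}\label{shell}
\limsup_{t\to0}\E\big[G\,\big|\,|h|\le t\big]\le C_d\,\E G .
\end{equation}

Away from the critical points of $H$, the coarea formula shows that $\mu(\,\cdot\mid|h|\le t)$ converges as $t\to0$ to a multiple of $|\nabla H|^{-1}\mc H^{n-1}$ on $S$. By \eqref{shell} and Assumption 1.3, the neighbourhood $\{|V_j'(x_j)|<s\}$ of the critical points has limiting mass at most $Cs^{1/K}$. The shells are compact, so $\nu$ is well defined, it is the weak limit of the conditioned measures, and $\nu(V_j'(x_j)=0)=0$. Since $|\nabla H|$ is bounded on $S$, also $\sigma$ is well defined. The flow of a tangent field preserves $H$, so $\dv T$ has $\mu$-integral zero over every shell. Hence $\int\dv T\,d\nu=0$.

Finally, split the indices into $d+1$ blocks of nearly equal size, and write $E_I:=\prod_{j\in I}E_j$. Any $d$ coordinates miss some block, so the product of the operators $1-E_I$ over all blocks annihilates $F$. Thus $F$ is a signed sum of fewer than $2^{d+1}$ functions $E_IF$, where $I$ is a non-empty union of blocks. Applying \eqref{shell} to $(E_IF)^2$ gives \eqref{L2}. Applying \eqref{block} gives the bound in \eqref{Bartlett}, and Fourier inversion gives the formula.
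\end{proof}

\begin{lemma}\label{onebody}
The operators $b^*(\phi)$ commute with each other. On functions of degree at most $d$,
\[
\|b^*(\phi)\|,\ \|b(\phi)\|\le\sqrt{d+1}\,\|\phi\|,\qquad\big\|[b(\phi),b^*(\psi)]-\langle\phi,\psi\rangle\big\|\le2d\max_j\|\phi^j\|\|\psi^j\| .
\]
Let $O_j$ be operators on $L^2(\mu_j)$ with $\|O_j\|\le N$ and $E_jO_j1=0$, and let $O:=n^{-1/2}\sum_jO_j$. Then, on functions of degree at most $d$,
\begin{equation}\label{O}
\|O-b^*(O1)-b(O^*1)\|\le dN/\sqrt n,\qquad\|O\|\le C_dN .
\end{equation}
\end{lemma}

\begin{proof}
Terms with different $j$ commute, and $\phi^jE_j\psi^jE_j=0$. The first bound follows from $(b^*(\phi)f)_J=\sum_{j\in J}\phi^jf_{J\setminus\{j\}}$, the Cauchy--Schwarz inequality and duality.

If $R_j$ acts on the variable $x_j$, then $E_j^\perp R_jE_j^\perp$ preserves the space of $J$-components and vanishes on it unless $j\in J$. So $\sum_jE_j^\perp R_jE_j^\perp$ has norm at most $d\max_j\|R_j\|$ in degree at most $d$. The error in the commutator is such a sum, with $R_j=-\langle\phi^j,\psi^j\rangle-\psi^jE_j\phi^j$. So is the error in \eqref{O}, with $R_j=O_j/\sqrt n$. The last bound follows because $\|O1\|,\|O^*1\|\le N$.
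\end{proof}

\begin{proof}[Proof of Proposition \ref{algebra}]
Write $b_i:=b(\eta_i)$, and let $\mc P_m$ be the homogeneous part of $\mc P$ of degree $m$. The orthogonal complement of $\mc K\cap\mc P_m$ in $\mc P_m$ is $\sum_ib_i^*\mc P_{m-1}$. By induction the $e_{\gamma,f}$ span $\mc P$. Lemma \ref{onebody} gives $[b_i,b_k^*]=1_{i=k}+o(1)$. Commuting the $b_i$ to the right, we obtain for all $f,f'\in\mc K$
\[
\langle b^{*\gamma}f,b^{*\gamma'}f'\rangle=\gamma!\,1_{\gamma=\gamma'}\langle f,f'\rangle+o(1)\|f\|\|f'\| .
\]
The number of multi-indices does not depend on $n$, so the Gram matrix is $I+o(1)$.

The same argument applies with the $\xi_i$ in place of the $\eta_i$. It then yields a basis of exact eigenvectors of $\bar L$, with eigenvalues $\theta_f+\sum_i\gamma_i\bar\alpha_i$. Positive eigenvalues of $\bar L_j$ are at least $c_1/2$, so the restriction on the degree does not affect eigenvalues up to $E$. Computing $\tr q^{\bar L}$ in this basis and in the product basis gives \eqref{count}.

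An eigenvalue of $\bar L$ in $[0,E]$ has a unit eigenvector $e\in\mc P$ that depends on at most $d$ coordinates. Then $\|b_ie\|=o(1)$. Using the basis, write $e=e'+\sum_ib_i^*F_i$ with $e'\in\mc K$ and $\|F_i\|\le2$. This gives $\langle e,e'\rangle=1+o(1)$. So $e$ is not orthogonal to $\mc K$, and its eigenvalue is one of the $\theta_f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{model}]
We first collect estimates in $L^2(\mu)$ for $f\in\mc P$ with $\|f\|=1$. Let $P_j$ be the orthogonal projection onto $W_j$, so that $P_jf=f$. Consider a differential operator in $x_j$ of order at most two whose coefficients obey a fixed polynomial bound. By Lemma \ref{onedim}(a), its composition with $P_j$ has norm at most $C_\e$. Applying \eqref{O} to such compositions gives
\begin{gather}
hf=b^*(h)f+b(h)f+o(1),\qquad Yf=b(h)f+o(1),\label{first}\\
\|(Yh-\vv)f\|+\|(\rho-\E\rho)Lf\|+\|\nabla\rho\cdot\nabla f\|=o(1).\label{second}
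\end{gather}
In \eqref{second} the sums carry an extra factor $n^{-1/2}$, and we used $\E[Yh]=\|h\|^2\to\vv$. Next, separate the $j$-th term of $\rho$ and apply \eqref{O} in the other variables. This gives $\|(\rho-\E\rho)\partial_jf\|\le C_{d,\e}n^{-1/2}\|E_j^\perp f\|$. Since $\sum_j\|E_j^\perp f\|^2\le d$, we get
\begin{equation}\label{third}
\sum_j\|(\rho-\E\rho)\partial_jf\|^2=o(1).
\end{equation}

Let $D:=\nabla h\cdot\nabla=n^{-1/2}\sum_jD_j$ with $D_j:=V_j'\partial_j$. Its formal adjoint is $D^*G=(Lh)G-DG$. We have
\[
D^*Df=\Big(\frac1{\sqrt n}\sum_jD_j^*P_j\Big)\Big(\frac1{\sqrt n}\sum_jD_jP_j\Big)f+\frac1n\sum_j\big(D_j^*D_jP_j-D_j^*P_jD_jP_j\big)f .
\]
The operators in the last sum annihilate constants. So three applications of \eqref{O} give
\begin{equation}\label{fourth}
D^*Df=b^*(Lh)b(Lh)f+o(1).
\end{equation}

(a) Let now $f\in\mc Q$ with $\|f\|=1$. The commutation relations give $\|b_0f\|=o(1)$. Hence $\|Yf\|\le\delta$ by \eqref{first} and \eqref{round}. The function $\Gamma(s):=\E[f^2e^{ish}]$ satisfies
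\[
\Gamma'(s)=i\,\E[Y(f^2e^{ish})]=2i\,\E[f(Yf)e^{ish}]-s\,\E[f^2(Yh)e^{ish}].
\]
By \eqref{second}, $|\Gamma'(s)+\vv s\Gamma(s)|\le\delta(1+|s|)$, and therefore $|\Gamma(s)-e^{-\vv s^2/2}|\le\delta(1+s^2)$. As $f^2$ has degree at most $2d$, \eqref{Bartlett} gives $|\Gamma(s)|\le C_{2d}/(1+s^2)$. The formula in \eqref{Bartlett} now yields $|\|f\|_\nu^2-1|\le\delta$.

(b) Let $A:=\bar L-\bar\rho^{-1}b^*(w)b(w)$. From $[\bar L,b_i^*]=b^*(\bar L\eta_i)$ and Lemma \ref{onebody} we get, for $i\ge1$,
\[
[A,b_i^*]=b^*(B\eta_i)+o(1)=\bar\kappa_ib_i^*+o(1).
\]
Since $A=\bar L$ on $\mc K$, it follows that $\|Af-\Lambda f\|=o(1)$ for unit vectors $f\in\mc Q$.

The field $T:=\rho\nabla f-(Df)\nabla h$ is tangent and equals $\rho\nabla_Sf$ on $S$. Its Euclidean divergence equals its divergence with respect to $\mu$, so
\[
-\dv T=\rho Lf-\nabla\rho\cdot\nabla f-D^*Df .
\]
By \eqref{second}, \eqref{fourth}, \eqref{round} and $\|L-\bar L\|\le d\e$, the function $G:=-\dv T-(\E\rho)\Lambda f$ has $\|G\|\le\delta$. It is continuous and of degree at most $d+1$, so $\|G\|_\nu\le\delta$ by \eqref{L2}. Since $\int\dv(gT)\,d\nu=0$,
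\[
(\E\rho)\big(\mc E(f,g)-\langle\Lambda f,g\rangle_\nu\big)=\langle G,g\rangle_\nu-\int(\rho-\E\rho)\nabla_Sf\cdot\nabla_Sg\,d\nu .
\]
The last integral is $o(1)\mc E(g)^{1/2}$, by \eqref{third} and by \eqref{L2} applied to each $(\rho-\E\rho)\partial_jf$.

(c) We use induction on the degree of $F$. Constants belong to $\mc Q$. By Proposition \ref{algebra} we can write $F=F_0+b_0^*F_1$, where $F_0\in\mc Q$, and $F_1\in\mc P$ has lower degree than $F$ and satisfies $\|F_1\|\le2\|F\|$. The function $hF_1$ vanishes on $S$. So \eqref{first}, \eqref{round} and \eqref{L2} give $\|b_0^*F_1+b_0F_1\|_\nu\le\delta\|F\|$. The induction hypothesis applies to $b_0F_1$, whose norm is at most $C_d\|F\|$.
\end{proof}

\section{Auxiliary lemmas}

An eigenfunction could in principle live on a part of $S$ of very small measure, where functions of bounded degree do not see it. We now exclude this under Assumption 2, which is in force throughout this section.

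For $\iota\in\{0,1\}$ let $\nu_\iota:=\rho^{\iota/2}\nu$, so that $\nu_1$ is a multiple of $\sigma$. A sequence of $C^1$ functions $g=g_n$ has \emph{bounded energy} if $\int g^2d\nu_\iota=1$ and $\int|\nabla_Sg|^2d\nu_\iota$ is bounded in $n$. We allow $n$ to run through a subsequence, and write $Q:=g^2\nu_\iota$. If $T$ is tangent, we apply Lemma \ref{transfer} to $g^2(\rho+t)^{\iota/2}T$ and let $t\downarrow0$. This gives
\begin{equation}\label{Hardy}
\Big|\int\dv T\,dQ\Big|\le C\sup_S\Big(|T|+\frac{|T\rho|}\rho\Big).
\end{equation}

Let $\pi_x:=\frac1n\sum_j\delta_{(V_j,x_j)}$ and $\pi^*(dV,dy):=\m(dV)\mu_V(dy)$. We write $\pi(\phi)$ for the integral of $\phi=\phi(V,y)$, so that for instance $\rho=\pi_x(V'^2)$. A \emph{test function} is a compactly supported $\phi$ on $\mc V\times\R$ such that $\phi$ and $\phi':=\partial_y\phi$ are continuous. Let $Z_\phi$ be the vector field with components $\phi(V_j,x_j)$. We also fix smooth cutoffs $\zeta_R(y)=\zeta_1(y/R)$ with values in $[0,1]$, equal to $1$ on $[-R,R]$ and to $0$ off $[-2R,2R]$.

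\begin{lemma}\label{LLN}
For every sequence of bounded energy, $\pi_x\to\pi^*$ weakly in $Q$-probability.
\end{lemma}

\begin{proof}
Let $\tau(x):=\pi_x(yV')$. By \eqref{growth}, for $x\in S$ we have $|x|\le C\sqrt n$, and the pair $(\pi_x,\tau)$ lies in a fixed compact space. Let $\mathbb Q$ be a subsequential limit of its laws under $Q$. Almost surely under $\mathbb Q$, the first marginal of $\pi$ is $\m$.

\emph{Step 1.} For a test function $\phi$, consider the tangent field
\[
T:=\tfrac1n\big(\tau Z_\phi-\pi_x(\phi V')\,x\big).
\]
On $S$, \eqref{growth} and the Cauchy--Schwarz inequality give
\[
|\tau|+|\pi_x(\phi V')|\le C\min(1,\sqrt\rho),\qquad|Z_\phi\rho|\le C\sqrt\rho,\qquad|x\cdot\nabla\rho|\le C(\sqrt\rho+\rho).
\]
Hence $|T|\le Cn^{-1/2}$ and $|T\rho|\le C\rho/n$. Again by \eqref{growth}, $T\tau$ and $T\pi_x(\psi)$ are $O(1/n)$ for every test function $\psi$, and
\[
\dv T=\tau\pi_x(\phi')-\pi_x(\phi V')+O(1/n).
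\]
We apply \eqref{Hardy} to $FT$, where $F$ is a polynomial in $\tau$ and finitely many $\pi_x(\psi)$. Such $F$ are dense among continuous functions of $(\pi,\tau)$ by the Stone--Weierstrass theorem. Using a countable dense set of test functions, we conclude that $\mathbb Q$-almost surely
\begin{equation}\label{virial}
\tau\,\pi(\phi')=\pi(\phi V')\qquad\text{for all test functions }\phi .
\end{equation}

For $R\ge K$, Assumption 1.2 gives
\[
0\le a-\pi(\zeta_RV)\le\tau-\pi(\zeta_RyV')
\]
on $S$, and hence also $\mathbb Q$-almost surely. By \eqref{virial} with $\phi=y\zeta_R$, the right side tends to $0$ as $R\to\infty$. Thus $\pi(V)=a$.

If $\tau\ne0$, then \eqref{virial} says that the conditional law of $y$ given $V$ has a density proportional to $e^{-V/\tau}$. So $\tau>0$, and $\pi(V)=a$ forces $1/\tau=\beta$ and $\pi=\pi^*$. If $\tau=0$, then $\pi$ is concentrated on $\{V'=0\}$. By Assumption 2 it then charges both $\{V''>0\}$ and $\{V''<0\}$. It remains to rule out this case.

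\emph{Step 2.} For test functions $\psi_\pm$ and $t>0$, put
\[
\phi_\pm:=\pm\psi_\pm^2V',\qquad A_\pm:=\pi_x(\psi_\pm^2V'^2),\qquad\vartheta_\pm:=\frac{A_\mp}{A_++A_-+t}.
\]
The field $T:=\frac1n(\vartheta_+Z_{\phi_+}+\vartheta_-Z_{\phi_-})$ is tangent. Each of the four derivatives of $A_+$ and $A_-$ along $Z_{\phi_+}$ and $Z_{\phi_-}$ is bounded by $C(A_++A_-)$. For example,
\[
|Z_{\phi_+}A_-|=\big|2\pi_x\big(\psi_+^2V'\cdot\psi_-V'\cdot(\psi_-V')'\big)\big|\le C\sqrt{A_+A_-}.
\]
Moreover $|Z_{\phi_\pm}\rho|\le C\rho$. So $T$ obeys the bounds of Step 1 uniformly in $t$, and
\[
\dv T=\vartheta_+\pi_x(\phi_+')+\vartheta_-\pi_x(\phi_-')+O(1/n).
\]
As before, \eqref{Hardy} shows that for every continuous $F$, uniformly in $t$,
\[
\int F(\pi_x,\tau)\big(\vartheta_+\pi_x(\phi_+')+\vartheta_-\pi_x(\phi_-')\big)\,dQ\to0 .
\]
Take for $F$ the positive part of $\min(\pi(\phi_+'),\pi(\phi_-'))$. Where $F>0$, some $\psi_+(V_j,x_j)$ is non-zero. Since $V_j'(x_j)\ne0$ almost surely, we have $A_+>0$ there, and $\vartheta_++\vartheta_-\to1$ as $t\downarrow0$. It follows that $\int F^2dQ\to0$.

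Thus $\mathbb Q$-almost surely there are no $\psi_\pm$ for which both $\pi(\phi_+')$ and $\pi(\phi_-')$ are positive. In the case $\tau=0$, however, $\pi(\phi_\pm')=\pm\pi(\psi_\pm^2V'')$, and both can be made positive by Step 1. So $\pi=\pi^*$ almost surely.
\end{proof}

We next single out a region in which $S$ is well behaved. Let $u=u(V,y)$ be the function of Lemma \ref{onedim}(c) for $\beta'=\beta$. Integration by parts gives $\pi^*(uV')=\vv>0$. Fix $R_0$ so large that the sign condition of Lemma \ref{onedim}(c) holds for $|y|\ge R_0$, and that the test function $\phi:=\zeta_{R_0}u$ satisfies $4c_0:=\pi^*(\phi V')>0$. Put $\Psi(x):=\pi_x(\phi V')$. Since $\beta_n\to\beta$, we have uniformly on $\R^n$
\begin{equation}\label{Psi}
Yh\ge\Psi-o(1),\qquad|\Psi|\le C\min(1,\sqrt\rho),\qquad|\nabla\Psi|+|Y\Psi|\le Cn^{-1/2}.
\end{equation}
Separating the coordinates with $|x_j|\le R$ and using \eqref{growth}, we find $|\nabla\rho|^2\le C_R\,\rho/n+C\rho^2/R^2$ for every $R\ge K$. Hence for every $c>0$,
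\begin{equation}\label{logrho}
\sup_{\{\rho\ge c\}}|\nabla\rho|/\rho\to0 .
\end{equation}

\begin{lemma}\label{cutoff}
There are a constant $R_1$ and $C^1$ functions $\chi:\R^n\to[0,1]$, supported in $U:=\{\Psi>2c_0,\ \rho<3R_1\}$, such that $\sup|\nabla\chi|\to0$ and $\int(1-\chi^2)\,dQ\to0$ for every sequence of bounded energy.
\end{lemma}

\begin{proof}
For $R_1\ge1$, let $F:=1-\zeta_{R_1}(\rho)$ and consider the tangent field
\[
T:=\frac Fn\Big(Z_\phi-\frac\Psi\rho\nabla H\Big).
\]
We have $|T|\le Cn^{-1/2}$. By \eqref{Psi} and \eqref{logrho}, $|T\rho|/\rho=o(1)$ and
\[
\dv T=F\big(\pi_x(\phi')-\Psi\,\pi_x(V'')/\rho\big)+o(1).
\]
By Lemma \ref{LLN}, the bounded quantity $\pi_x(\phi')$ tends to $\pi^*(\phi')=4\beta c_0$ in $Q$-probability. By \eqref{growth}, $|\Psi\pi_x(V'')|/\rho\le C(1+\sqrt\rho)/\rho$, and we choose $R_1$ so that this is at most $\beta c_0$ for $\rho\ge R_1$. Then \eqref{Hardy} gives $\int F\,dQ\to0$, so $Q(\rho\ge2R_1)\to0$. Lemma \ref{LLN} also gives $Q(\Psi\le3c_0)\to0$.

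Let $\chi$ be a product of fixed smooth functions of $\Psi$ and of $\rho$ that is supported in $U$ and equals $1$ on $\{\Psi\ge3c_0,\ \rho\le2R_1\}$. Its gradient tends to $0$ by \eqref{Psi} and \eqref{logrho}.
\end{proof}

Since the sequence is arbitrary, the convergence in Lemma \ref{cutoff} is uniform over normalized functions with a given bound on the energy.

\begin{lemma}\label{two}
For every $E>0$, the values of $\min(\ell_k,E)$ for $\nu$ and for $\sigma$ differ by $o(1)$, uniformly in $k$.
\end{lemma}

\begin{proof}
By \eqref{Psi}, $\rho$ is bounded below on $U$, so \eqref{logrho} applies there. Take a subspace on which the Rayleigh quotient for $\nu_1$ is at most $\ell\le E+1$. By Lemma \ref{cutoff}, the map $g\mapsto\chi\rho^{1/4}g$ from this subspace to $L^2(\nu)$ preserves norms up to a factor $1+o(1)$. In particular it is injective. As $\nabla\chi$ and $\chi\nabla\log\rho$ tend to $0$ uniformly, the Rayleigh quotient for $\nu$ is at most $\ell+o(1)$ on its image. The map $g\mapsto\chi\rho^{-1/4}g$ gives the converse.
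\end{proof}

The last result of this section shows that every function of bounded energy correlates with a function of bounded degree.

\begin{prop}\label{complete}
For every $E>0$ there are $M$ and $C$ with the following property for large $n$. If $g\in C^1(\R^n)$ satisfies $\|g\|_\nu=1$ and $\mc E(g)\le E$, then some $F$ in the range of $1_{[0,M]}(L)$ satisfies $\|F\|\le C$ and $\langle F,g\rangle_\nu\ge1/2$.
\end{prop}

\begin{proof}
We extend $g$ to a neighbourhood of $S\cap U$ along the flow $\Phi_t$ of $Y$. This flow acts on each coordinate separately. By Lemma \ref{onedim}(c), its differential $d\Phi_t$ is diagonal with entries $e^{O(|t|/\sqrt n)}$.

Let $x\in S\cap U$ and $|t|\le2$. By \eqref{Psi}, $Yh\ge c_0$ at $\Phi_t(x)$. By \eqref{growth}, $|Yh|\le C(1+|h|)$ everywhere, so Gronwall's inequality gives $|h(\Phi_t(x))|\le C$. As $h$ increases strictly along these orbits, $\Xi(x,t):=\Phi_t(x)$ is a diffeomorphism from $(S\cap U)\times(-1,1)$ onto an open set. The divergence of $Y$ with respect to $\mu$ is $-h$, so the pullback of $\mu$ under $\Xi$ is
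\[
p_n(0)\,Yh(x)\exp\Big(-\int_0^th(\Phi_s(x))\,ds\Big)\nu(dx)\,dt .
\]
This is comparable to $\nu(dx)\,dt$, with constants independent of $n$.

The differential of $\Xi$ sends $(v,s)$ to $d\Phi_t(z)$, where $z=v+sY(x)$. We have $|Y(x)|\le C$, $|\nabla h(x)|^2<3R_1$ and $s=\nabla h(x)\cdot z/Yh(x)$. Hence this differential and its inverse are bounded independently of $n$.

We draw two consequences. First, the formula $G(\Xi(x,t)):=\zeta_{1/4}(t)\chi(x)g(x)$, extended by zero, defines $G\in C^1_c(\R^n)$ with $G=\chi g$ on $S$ and $\|G\|+\|\nabla G\|\le C_E$. Second, the fundamental theorem of calculus in $t$ gives, for every $C^1$ function $W$,
\[
\int_UW^2d\nu\le C\big(\|W\|^2+\|W\|\|\nabla W\|\big).
\]

Let $F:=1_{[0,M]}(L)G$. Then $\|G-F\|\le C_EM^{-1/2}$ and $\|\nabla(G-F)\|\le C_E$. So we can fix $M$ such that $\int_U(\chi g-F)^2d\nu\le1/16$. The degree of $F$ is at most $M/c_1$, so $\|F\|_\nu$ is bounded by \eqref{L2}. Lemma \ref{cutoff} now yields
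\[
\langle F,g\rangle_\nu\ge\int\chi g^2d\nu-\frac14-\|F\|_\nu\|1_{U^c}\,g\|_\nu=\frac34-o(1).\qedhere
\]
\end{proof}

\section{Proof of Main Results}

Theorems \ref{T1} and \ref{T2} follow from one comparison, which matches the eigenvalues index by index. Let $\theta_0\le\theta_1\le\dots$ be the eigenvalues \eqref{Lambda} of $\Lambda$, with $\theta_k:=\infty$ for $k\ge\dim\mc Q$.

\begin{prop}\label{compare}
Let Assumptions 1 and 2 hold and let $E>0$. For every sufficiently large $d$, and for both measures,
\[
\sup_{k\ge0}|\min(\ell_k,E)-\min(\theta_k,E)|\le\delta .
\]
\end{prop}

\begin{proof}
By Lemma \ref{two} it suffices to consider $\nu$. By Proposition \ref{model}(a) we may regard $\mc Q$ as a subspace of $L^2(\nu)$. Let $\mc L$ be the self-adjoint operator on this subspace defined by $\mc E$. Let $\ell_k'$ be its eigenvalues, again continued by $\infty$. Then $\ell_k\le\ell_k'$.

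We first compare $\ell'_k$ with $\theta_k$. For $f\in\mc Q$, put $f_1:=(1+\Lambda)^{-1}f$ and $g:=f_1-(1+\mc L)^{-1}f$. Then $\|f_1\|\le2\|f\|$, and Proposition \ref{model}(b) gives
\[
\mc E(g)+\|g\|_\nu^2=\mc E(f_1,g)-\langle\Lambda f_1,g\rangle_\nu\le\delta\|f\|\big(\|g\|_\nu+\mc E(g)^{1/2}\big).
\]
Hence $\|(1+\Lambda)^{-1}-(1+\mc L)^{-1}\|\le\delta$. By Propositions \ref{algebra} and \ref{model}(a), the eigenbasis of $\Lambda$ has a Gram matrix in $L^2(\nu)$ within $\delta$ of the identity. So $(1+\Lambda)^{-1}$ is within $\delta$ of a self-adjoint operator with the same eigenvalues. Weyl's inequality gives
\[
\sup_k\big|(1+\ell_k')^{-1}-(1+\theta_k)^{-1}\big|\le\delta .
\]

It remains to prove $\ell_k\ge\min(\ell_k',E)-\delta$. Take $M$ from Proposition \ref{complete}. If $d\ge M/c_1$ and $\e\le1/M$, then $\mc P$ contains the range of $1_{[0,M]}(L)$. For small $\e$ and large $n$, Propositions \ref{complete} and \ref{model}(c) then show that $\mc E(g)\ge E\|g\|_\nu^2$ for every $g\perp\mc Q$. For such $g$ and for $f\in\mc Q$ we have $\langle\Lambda f,g\rangle_\nu=0$. So Proposition \ref{model}(a) and (b) give
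\[
\mc E(f+g)\ge\mc E(f)+(1-\delta)\mc E(g)-\delta\|f+g\|_\nu^2\ge\mc E(f)+E\|g\|_\nu^2-\delta\|f+g\|_\nu^2 .
\]
The min-max principle completes the proof.
\end{proof}

In the next two proofs we use Propositions \ref{algebra} and \ref{compare} with $E+1$ in place of $E$, and with $d$ large enough for both. Since $\bar\kappa_i>\bar\alpha_0\ge c_1/2$, the restriction $|\gamma|+\deg f\le d$ does not affect the eigenvalues \eqref{Lambda} in $[0,E+1]$.

\begin{proof}[Proof of Theorem \ref{T1}]
The numbers $\lambda_k(V)$ with $k\ge1$ and $V\in\mc V$ form a locally finite set. Choose the partitions so that none of these numbers is an endpoint, and so that each interval contains at most one of them, which is then its tag. Since $\beta_n\to\beta$, for large $n$ the eigenvalues of $\bar L_j$ are exactly the $\lambda_k(V_j)\le M_\e$. Also $\bar\alpha_i=\alpha_i$. By \eqref{count}, the series \eqref{main} therefore agrees up to the exponent $E+1$ with
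\[
\sum_{f\in\mc B}\ \sum_{\gamma_1,\gamma_2,\ldots\ge0}q^{\theta_f+\sum_i\gamma_i\kappa_i}.
\]
The eigenvalues of $\Lambda$ are the same exponents with $\bar\kappa_i$ in place of $\kappa_i$. Only the finitely many $i$ with $\alpha_{i-1}\le E+1$ matter. For these, $\bar\kappa_i\to\kappa_i$ as $\e\to0$, because the left side of \eqref{secular2} converges to that of \eqref{secular}, which increases strictly between its poles.

Let $2s:=\min(1,\operatorname{dist}(E,\Sigma))>0$. For small $\e$ and large $n$, it follows that $\Lambda$ has no eigenvalue in $[E-s,E+s]$ and has exactly $\sum_{\theta<E}c_n(\theta)$ eigenvalues below $E$. By Proposition \ref{compare}, the $\ell_k$ have the same count as soon as $\delta<s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We may assume $E>\sup_{\mc V}\lambda_1(V)$. By Lemma \ref{onedim}(a), in a bounded window the $k$-th eigenvalue of $\bar L_j$ is within $\delta$ of $\lambda_k(V_j)$, uniformly in $j$ and $k$.

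Let $\theta^*$ be the least positive eigenvalue of $\bar L$. It is one of the $\theta_f$ by Proposition \ref{algebra}. Only the constant function has $\theta_f=0$, and $\bar\kappa_i>\bar\alpha_0\ge\theta^*$. So $\theta_1=\theta^*$, and Proposition \ref{compare} gives $|\ell_1-\min_j\lambda_1(V_j)|\le\delta$. The left side does not depend on $\e$, so it tends to $0$.

By Proposition \ref{algebra}, the eigenvalues of $\Lambda$ in $[0,E+1]$ are exactly the numbers in that interval that are the sum of an eigenvalue of $\bar L$ and some of the $\bar\kappa_i$. Such a sum has at most $d$ non-zero one-dimensional terms and roots in total. As $\e\to0$, the left side of \eqref{secular2} converges to that of \eqref{secular} locally uniformly off $\supp\omega$, and the limit has positive derivative there. By compactness, this has two consequences.
\begin{itemize}
\item Every point of $\mc R\cap[0,E]$ is within $\delta$ of some $\bar\kappa_i$.
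\item Every $\bar\kappa_i\le E+1$ is within $\delta$ of $\mc R\cup\supp\omega$.
\end{itemize}
By the first, every point of $\Sigma_n\cap[0,E]$ is within $\delta$ of an eigenvalue of $\Lambda$.

For the converse, note that each coordinate contributes mass $O(1/n)$ to $\omega_n$. So by \eqref{omega}, for each open interval meeting $\supp\omega$, the number of $j$ for which $L_j$ has an eigenvalue in that interval tends to infinity. A summand $\bar\kappa_i$ close to $\supp\omega$ can therefore be replaced, with error $\delta$, by an eigenvalue of a coordinate not yet used in the sum. Hence every eigenvalue of $\Lambda$ in $[0,E+1]$ is within $\delta$ of $\Sigma_n$. Proposition \ref{compare} transfers both statements to the $\ell_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $a$ be interior to $\mc T_+$. For each $V$, choose local minima $z_V$ and $z_V'$ of least and greatest height, and let $n_V$ be the number of $j$ with $V_j=V$. For $t\in[0,1]$, put $\lfloor tn_V\rfloor$ coordinates of each type $V$ at $z_V'$ and the others at $z_V$. This gives a local minimum $z$ of $H$, whose height is a non-decreasing function of $t$ with bounded jumps. We can therefore choose $t=t_n$, bounded away from $0$ and $1$, such that
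\[
R^2:=an-H(z)\in[1,C].
\]
At least one type has $z_V\ne z_V'$. Permuting its coordinates produces at least $e^{cn}$ distinct local minima of the same height.

Near such a point $z$, use the $C^1$ coordinates
\[
y_j:=\operatorname{sign}(x_j-z_j)\,|V_j(x_j)-V_j(z_j)|^{1/2}
\]
on the box $\max_j|y_j|\le s$. Here $s>0$ is fixed and so small that different boxes are disjoint. Within the box, $S$ coincides with the sphere $|y|=R$. With respect to the uniform measure on that sphere, $\nu$ has a density proportional to $\prod_jJ_j(y_j)$, where $J_j:=dx_j/dy_j$ is continuous and positive. For each $\eta>0$ we have $|\log(J_j(y)/J_j(0))|\le\eta+C_\eta y^2$. So the density is constant up to a factor $e^{o(n)}$. The same holds for $\sigma$, because $|\nabla H|$ is comparable to $R$ there.

The function $g_z:=\prod_j\zeta_{s/3}(y_j)$, with the cutoffs of Section 3, is supported in the box and satisfies $|\nabla g_z|^2\le Cn$. It equals $1$ unless some $|y_j|>s/3$. On the sphere this event has uniform measure at most $2n\exp(-ns^2/(18R^2))$. Hence the Rayleigh quotient of $g_z$ is at most $e^{-cn}$. The $g_z$ have disjoint supports, so the min-max principle gives the claim after decreasing $c$.

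If $a$ is interior to $\mc T_-$, the same argument applies with local maxima and $R^2:=H(z)-an$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} F. Barthe and P. Wolff, \emph{Volume properties of high-dimensional Orlicz balls}, arXiv:2106.01675.
\bibitem{Bar} M. S. Bartlett, \emph{The characteristic function of a conditional statistic}, J. London Math. Soc. 13 (1938).
\bibitem{CV} J. Cromwell and M. Venker, \emph{A central limit theorem for random variables under a constraint}, arXiv:2611.08446.
\bibitem{GS} F. Gesztesy and B. Simon, \emph{Uniqueness theorems in inverse spectral theory for one-dimensional Schr\"odinger operators}, Trans. Amer. Math. Soc. 348 (1996).
\bibitem{Gol} G. H. Golub, \emph{Some modified matrix eigenvalue problems}, SIAM Rev. 15 (1973).
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, \emph{Nonlinear diffusion limit for a system with nearest neighbor interactions}, Comm. Math. Phys. 118 (1988).
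\bibitem{Hoe} W. Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. 19 (1948).
\bibitem{KS} D. Kazukawa and T. Shioya, \emph{High-dimensional ellipsoids converge to Gaussian spaces}, arXiv:2003.05105.
\bibitem{KM1} A. V. Kolesnikov and E. Milman, \emph{Remarks on the KLS conjecture and Hardy-type inequalities}, arXiv:1405.0617.
\bibitem{KM2} A. V. Kolesnikov and E. Milman, \emph{The KLS isoperimetric conjecture for generalized Orlicz balls}, arXiv:1610.06336.
\bibitem{LW} R. Lata{\l}a and J. O. Wojtaszczyk, \emph{On the infimum convolution inequality}, Studia Math. 189 (2008).
\bibitem{LPV} J. L. Lebowitz, J. K. Percus and L. Verlet, \emph{Ensemble dependence of fluctuations with application to machine computations}, Phys. Rev. 153 (1967).
\bibitem{LNSS} M. Lewin, P. T. Nam, S. Serfaty and J. P. Solovej, \emph{Bogoliubov spectrum of interacting Bose gases}, Comm. Pure Appl. Math. 68 (2015).
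\bibitem{Mil} E. Milman, \emph{Spectral estimates, contractions and hypercontractivity}, arXiv:1508.00606.
\bibitem{OS} S. Olla and M. Sasada, \emph{Macroscopic energy diffusion for a chain of anharmonic oscillators}, arXiv:1109.5297.
\bibitem{Sei} R. Seiringer, \emph{The excitation spectrum for weakly interacting bosons}, Comm. Math. Phys. 306 (2011).
\bibitem{Sod} S. Sodin, \emph{An isoperimetric inequality on the $\ell_p$ balls}, Ann. Inst. H. Poincar\'e Probab. Statist. 44 (2008).
\bibitem{Ste} C. Stein, \emph{Approximate Computation of Expectations}, IMS Lecture Notes--Monograph Series 7, 1986.
\bibitem{Tak} A. Takatsu, \emph{Spectral convergence of high-dimensional spheres to Gaussian spaces}, arXiv:2106.09452.
\end{thebibliography}

\end{document}
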